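\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Feature Selection beyond RIP:\\ Online Sparse Linear Regression Is as Easy as Batch Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online sparse linear regression a learner reads a few coordinates of each feature vector, predicts the label, and competes with the best $k$-sparse linear predictor in hindsight. The problem is computationally hard, and Foster, Kale and Karloff asked which assumptions make it tractable. For arbitrary labels the known answer is a condition of restricted isometry (RIP) type, which gives regret $\tilde O(T^{2/3})$. We give an exact answer for a broad class of assumptions on the design: the online problem is tractable if and only if the batch problem is tractable on the same designs. Any batch algorithm that matches the best $k$ features using $s$ features yields an online algorithm that reads $s+3$ features per round and has regret logarithmic in $T$. Conversely, any efficient online algorithm with regret $O(T^{1-\delta})$ yields such a batch algorithm. We also show that the identity matrix in RIP can be replaced by any positive definite matrix for which the batch problem is tractable. This gives logarithmic regret for strongly correlated features, with no lower bound on their restricted eigenvalues.
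\end{abstract}

\section{Introduction}

A predictor that pays for every feature it looks at must decide what to measure as well as what to predict. A physician ordering tests is the usual example. In such applications the features tend to be strongly correlated, because many tests probe the same underlying condition, and the correlations are what make the choice difficult.

\emph{Online sparse linear regression} (OSLR) \cite{kale14} models this task. In round $t=1,\dots,T$ the learner reads a limited number of coordinates of a vector $x_t\in\R^d$, predicts $\hat y_t$, and is shown the label $y_t$. Its performance is measured by
\[
\Regret_T=\sum_{t=1}^T(y_t-\hat y_t)^2-\min_{\norm{u}_0\le k}\sum_{t=1}^T(y_t-\ip{x_t}{u})^2 .
\]
Foster, Kale and Karloff \cite{fkk} proved that no polynomial-time learner has regret $\poly(d)\,T^{1-\delta}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if it may read $O(k\log d)$ features. They asked which assumptions on the data remove this obstacle.

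Kale, Karnin, Liang and P\'al \cite{kklp} gave one such assumption. If every long block of feature vectors satisfies a condition of RIP type, an online greedy algorithm reads $O(k\log T)$ features and has regret $\tilde O(T^{2/3})$ for arbitrary labels. They asked whether the rate can be improved and whether RIP can be relaxed. Their theorem suggests a general principle, that whatever makes batch sparse regression tractable should make the online problem tractable too. Their proof does not give it, since it follows the steps of one particular batch algorithm.

In this paper we prove the principle, and its converse, for three general kinds of assumption. The batch algorithm is used as a black box, the labels are arbitrary, and the regret is logarithmic in $T$.

\subsection{Summary of Results}

As in \cite{kklp}, the assumptions concern blocks of $t_0$ consecutive examples. Let $\Sigma_b$ be the empirical Gram matrix of block $b$. A \emph{$(k,s)$-solver} for a Gram matrix $M$ is a batch algorithm that, for any labels, selects $s$ features that fit at least as well as the best $k$ features.

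In the \emph{convex model} (Section~\ref{sec:convex}) each $\Sigma_b$ lies in a given convex set $\K$ onto which one can project. The matrices may change arbitrarily from block to block. A $(k,s)$-solver for $\K$ gives a learner that reads $s+3$ features and has regret $t_0\poly(d,1/\lambda)\log T$, where $\lambda$ is the smallest eigenvalue occurring in $\K$. The number of features does not depend on $\lambda$. A similar result holds in a \emph{stationary model}, where the blocks stay close to one unknown member of an arbitrary set of matrices.

In the \emph{relative RIP model} (Section~\ref{sec:rip}) each $\Sigma_b$ agrees with a given matrix $M$ up to a factor $\kappa$ on sparse vectors. A $(k,s)$-solver for the single matrix $M$ gives a learner that reads $\lceil4\kappa\rceil s+k_0$ features, for any $k_0\ge1$, and has regret
\[
O\!\left(\frac{t_0\,\kappa\,k}{\lambda}\cdot\frac{d}{k_0}\cdot\log(dT)\right),
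\]
where $\lambda$ is now a restricted eigenvalue of $M$. Ordinary RIP is the case in which $M$ is a multiple of the identity and the solver is hard thresholding. If the solver also works at a higher sparsity level, the dependence on $\lambda$ can be removed entirely. This covers Gaussian graphical models of small treewidth, however ill-conditioned they are.

Section~\ref{sec:converse} proves the converse. An efficient learner that reads $s$ features and has regret $\poly(d,t_0,1/\lambda)\,T^{1-\delta}$ gives an efficient $(k,s+k+1)$-solver. Online and batch tractability therefore coincide. In the convex model there are also no intermediate rates: regret $T^{0.99}$ can always be improved to $\log T$ by reading $k+4$ more features. Logarithmic growth is unavoidable even for $d=1$ \cite{vovk}.

\subsection{Related work}

Later work on efficient OSLR has concentrated on labels generated by a sparse linear model with independent noise. In that setting Ito et al.\ \cite{ito} and Li et al.\ \cite{li} weakened RIP to the compatibility condition. For arbitrary labels, the bound of \cite{kklp} is the best published one that we know. Without computational constraints, Cao et al.\ \cite{cao} show that the optimal regret grows as $\sqrt T$ when the prediction may use exactly $k$ features, and a $\sqrt T$ lower bound is also mentioned in \cite{kklp}. Under the assumptions studied here, such bounds do not survive a slightly larger budget.

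General offline-to-online reductions are known for linear losses with approximation oracles \cite{kkl,hhll} and for non-convex losses with oracles that optimize over the comparator class \cite{sn}. They give regret of order $\sqrt T$ at best. Our solver may answer outside the comparator class and is correct only on designs that satisfy the assumption, and our learner sees only a few features.

We borrow several ideas. Forecasting the loss and responding to the forecast comes from response-based approachability and calibration \cite{bs,nrrx}. Our inner loop solves an expected variational inequality, as in the reduction of Farina and Perdomo \cite{fp}. The outer loop is the Prod update \cite{cms} with a sparsity prior, in the spirit of \cite{gw}. The curvature gained by averaging sampled predictors underlies $Q$-aggregation \cite{drz} and the constant-regret algorithm of Saad and Blanchard \cite{sb} for finitely many experts. That extra sparsity can offset non-convexity is familiar in batch optimization \cite{lb,as}, where sparsity essentially linear in the condition number is conditionally necessary \cite{lmw}. Our examples of solvers are based on \cite{dk,kkmr}.

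\subsection{Notation and Preliminaries}

We write $[d]=\{1,\dots,d\}$ and $\norm{w}_M^2=w^\top Mw$. For $S\subseteq[d]$, $\R^S$ is the space of vectors supported on $S$, $x(S)$ is the projection of $x$ onto it, and $c_S$, $M_S$ are the corresponding subvector and principal submatrix. Matrices carry the Frobenius inner product. A symmetric matrix is \emph{$\lambda$-regular} if $M\succeq\lambda I$ and its diagonal entries are at most $1$. In that case $\norm w_M\le\norm w_1$.

For $M\succ0$, $c\in\R^d$ and $z=M^{-1}c$, the \emph{gain} of $S$ is
\begin{equation}\label{eq:gain}
\Gamma(S)=c_S^\top M_S^{-1}c_S=\norm z_M^2-\min_{w\in\R^S}\norm{z-w}_M^2=\max_{w\in\R^S,\ \norm w_M\le1}\ip cw^2 .
\end{equation}
If $M$ is the Gram matrix of a data set and $c$ holds the inner products of the features with the labels, then $\Gamma(S)$ is the decrease in squared error obtained by regressing on $S$. Let $\OPT=\max_{|S|\le k}\Gamma(S)$.

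\begin{definition}[Solver]
Let $1\le k\le s$. A \emph{$(k,s)$-solver} for a set of matrices takes a member $M$ and any $c\in\R^d$, and returns $S$ with $|S|\le s$ and $\Gamma(S)\ge\OPT$. It is \emph{$\beta$-approximate} if it only guarantees $\Gamma(S)\ge\beta\OPT$.
\end{definition}

We use one elementary fact repeatedly. If $M$ is $\lambda$-regular and $e_i$ are the standard basis vectors, then for every $v$,
\begin{equation}\label{eq:greedy}
\min_{i\in[d],\,a\in\R}\norm{v-ae_i}_M^2=\norm v_M^2-\max_i\frac{(Mv)(i)^2}{M_{ii}}\le\norm v_M^2-\frac{\norm{Mv}_2^2}{d}\le\Big(1-\frac\lambda d\Big)\norm v_M^2 .
\end{equation}

\emph{Efficient} means time polynomial in $d$, $1/\lambda$ and, for learners, $T$, uniformly over the family of instances in question. We count real arithmetic operations, including square roots and Gaussian sampling. An inverse-polynomial $\lambda$ does not by itself make the problem easy. The set cover instances behind \cite{fkk} have error $0$, attained by a $k$-sparse $0/1$ vector, or error at least $1$. They keep a gap when the rows $e_i/\sqrt{2k}$ are appended with label $0$.

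A randomized solver need only succeed with probability $2/3$, since we can repeat it and keep the largest gain. We analyze our learners as if the solver never erred. They call it polynomially often, and their loss is polynomially bounded whichever sets of size at most $s$ it returns. A small enough inverse-polynomial error probability thus adds $O(1)$ to the expected regret.

\subsection{Streams and Blocks}

A \emph{stream} is a sequence $(x_t,y_t)_{t\le T}$ fixed in advance, with $T=Nt_0\ge2$. It is cut into consecutive blocks $\mathcal T_1,\dots,\mathcal T_N$ of length $t_0$, and the learner knows $t_0$ and $T$. Define
\[
\Sigma_b=\frac1{t_0}\sum_{t\in\mathcal T_b}x_tx_t^\top,\qquad c_b=\frac1{t_0}\sum_{t\in\mathcal T_b}y_tx_t,\qquad f_b(w)=\frac1{t_0}\sum_{t\in\mathcal T_b}(y_t-\ip{x_t}{w})^2 .
\]
We assume throughout that the label and each feature have mean square at most $1$ in every block. This holds if $|y_t|\le1$ and $\norm{x_t}_\infty\le1$, and it places all entries of $\Sigma_b$ and $c_b$ in $[-1,1]$. Nothing else is assumed about the labels.

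Our learners use one sparse vector $w_b$ throughout block $b$. They read the features in its support and at most $k_0$ others. Writing $u$ for the best $k$-sparse predictor on the stream, we have $\Regret_T=t_0\sum_b(f_b(w_b)-f_b(u))$.

\section{Convex Model}\label{sec:convex}

In this section $\K$ is a closed convex set of $\lambda$-regular matrices with an efficient Euclidean projection, and $\Sigma_b\in\K$ for every $b$.

\subsection{Algorithm}

The algorithm never runs the solver on the past data. Instead it makes up a list of \emph{forecasts} of the next block, each of which satisfies the assumption, and lets the solver respond to them. It then predicts with responses drawn at random from the list. The forecasts are chosen so that their errors favor neither the comparator nor the responses. Algorithm~\ref{alg} states this in a general form that we reuse in Section~\ref{sec:rip}. Here $\Pi_\Theta$ denotes Euclidean projection.

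\begin{algorithm}[ht]
\caption{Forecast and Respond}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Closed convex $\Theta\subseteq[-G,G]^n$; a rule giving a response $\xi\in\R^d$ to each $\theta\in\Theta$; a map $\Lambda:\R^d\to\R^n$ sending all responses into $[-H,H]^n$; parameters $m,\gamma,\rho$.
\STATE Let $J=n^2N^2$, $\eta=\gamma\rho/(36G^2)$ and $\mathcal A=\{jH/N: j=-N,\dots,N\}$.
\STATE For $i\in[n]$, set $\omega_i(0)=1-\frac1{2n}$ and $\omega_i(a)=\frac1{4nN}$ for $a\in\mathcal A\setminus\{0\}$.
\FOR{$b=1,\dots,N$}
\STATE Set $A_b(i)=\sum_{a\in\mathcal A}a\,\omega_i(a)$ for all $i$, and $\theta_{b,1}=\Pi_\Theta(0)$.
\FOR{$j=1,\dots,J$}
\STATE Let $\xi_{b,j}$ be the response to $\theta_{b,j}$, and set $\theta_{b,j+1}=\Pi_\Theta\big(\theta_{b,j}+\frac{G}{H\sqrt J}(\Lambda(\xi_{b,j})-A_b)\big)$.
\ENDFOR
\STATE Let $\bar\theta_b$ and $V_b$ be the averages of $\theta_{b,j}$ and $\Lambda(\xi_{b,j})$ over $j\in[J]$.
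\STATE Let $w_b$ be the average of $m$ independent uniform draws from $\xi_{b,1},\dots,\xi_{b,J}$.
\STATE Independently draw a set $E_b\subseteq[d]$. For $t\in\mathcal T_b$, read $x_t(\supp(w_b)\cup E_b)$ and predict $\ip{x_t}{w_b}$.
\STATE Form an estimate $\hat\theta_b\in\R^n$ from the observations, and let $\hat g_b=\hat\theta_b-\bar\theta_b+2\gamma(A_b-V_b)$.
\STATE For all $i$ and $a$, multiply $\omega_i(a)$ by $1+\eta\,\hat g_b(i)(A_b(i)-a)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the convex model we take $\Theta=\K\times[-1,1]^d$ and $\Lambda(w)=(ww^\top,-2w)$, so $n=d^2+d$. The response to $(M,c)$ is computed in three steps. Run the solver to get $S$, add the index $i$ that maximizes $\Gamma(S\cup\{i\})$, and minimize $\norm\xi_M^2-2\ip c\xi$ over $\R^{S\cup\{i\}}$. The extra index is what produces a logarithmic rate.

The set $E_b$ is a uniformly random subset of size $k_0\ge2$. It reveals the entries of $(\Sigma_b,c_b)$ whose indices lie in $E_b$. The estimate $\hat\theta_b$ divides each of these by the probability that $E_b$ reveals it, and is zero elsewhere. With $D=\sqrt{s+1}/\lambda$, the parameters are
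\[
m=1,\qquad G=1,\qquad H=2D^2,\qquad \gamma=\frac{\lambda^2}{32\,dD^2},\qquad \rho=\frac{k_0(k_0-1)}{d(d-1)} .
\]

\subsection{Main Result}

\begin{theorem}\label{thm:convex}
Given an efficient $(k,s)$-solver for $\K$ and $2\le k_0\le d$, Algorithm~\ref{alg} is efficient and reads at most $s+1+k_0$ features per round. On every stream with all $\Sigma_b\in\K$,
\[
\E[\Regret_T]=O\!\left(\frac{t_0\,k^2sd}{\lambda^4}\Big(\frac d{k_0}\Big)^2\log(dT)\right).
\]
\end{theorem}

The proof rests on the following lemma, proved in the appendix. It holds for any response rule. Let $\F_b$ be the history of the algorithm just before $w_b$ and $E_b$ are drawn.

\begin{lemma}[Forecast errors]\label{lem:forecast}
Let $0<\gamma\le G/H$ and $0<\rho\le1$. Suppose that for all $b$ and $i$,
\[
\theta_b:=\E[\hat\theta_b\mid\F_b]\in\Theta,\qquad |\hat\theta_b(i)|\le G/\rho,\qquad \E[\hat\theta_b(i)^2\mid\F_b]\le G^2/\rho .
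\]
Then for every fixed $U\in[-H,H]^n$ with at most $r$ nonzero entries, $r\ge1$,
\[
\E\sum_{b=1}^N\Big[\frac1J\sum_{j=1}^J\ip{\theta_b-\theta_{b,j}}{\Lambda(\xi_{b,j})-U}-\gamma\norm{V_b-U}_2^2\Big]\le\frac{82\,G^2r\log(4nN)}{\gamma\rho}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
On its support $S'$, a response equals $M_{S'}^{-1}c_{S'}$ with $|S'|\le s+1$, so its Euclidean norm is at most $D$. The same holds for $u$, which has this form for the average of the pairs $(\Sigma_b,c_b)\in\Theta$. Hence $\Lambda$ sends the responses and $u$ into $[-H,H]^n$, and every response $\xi$ satisfies
\begin{equation}\label{eq:lift}
\norm{\Lambda(\xi)-\Lambda(u)}_2^2\le(4D^2+4)\norm{\xi-u}_2^2\le8D^2\norm{\xi-u}_2^2 .
\end{equation}

Next we show that a response beats $u$ on its own forecast by a margin. Let $\xi$ be the response to $\theta=(M,c)$ and let $z=M^{-1}c$. The solver's guarantee and \eqref{eq:greedy} give $\norm{z-\xi}_M^2\le(1-\lambda/d)\norm{z-u}_M^2$. In particular $\norm{\xi-u}_M\le2\norm{z-u}_M$. With $U=\Lambda(u)$, it follows from \eqref{eq:lift} that
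\begin{align*}
\ip{\theta}{\Lambda(\xi)-U}=\norm{z-\xi}_M^2-\norm{z-u}_M^2
&\le-\frac\lambda d\norm{z-u}_M^2\\
&\le-\frac{\lambda^2}{4d}\norm{\xi-u}_2^2\le-\gamma\norm{\Lambda(\xi)-U}_2^2 .
\end{align*}

The estimates satisfy the hypotheses of Lemma~\ref{lem:forecast} with $\theta_b=(\Sigma_b,c_b)$, and $f_b(w)-f_b(u)=\ip{\theta_b}{\Lambda(w)-U}$ for all $w$. Applying the margin to each $\theta_{b,j}$ and then Jensen's inequality,
\[
\E[f_b(w_b)-f_b(u)\mid\F_b]\le\frac1J\sum_j\ip{\theta_b-\theta_{b,j}}{\Lambda(\xi_{b,j})-U}-\gamma\norm{V_b-U}_2^2 .
\]
Sum over $b$, apply the lemma with $r=k^2+k$, and multiply by $t_0$.
\end{proof}

As an example, suppose that only nearby features are appreciably correlated. The correlations may be very strong and may change in every block.

\begin{corollary}\label{cor:band}
Fix a constant $\ell$. Suppose each $\Sigma_b$ is $\lambda$-regular, and its entries with $|i-j|>\ell$ are at most $\lambda^3/(4d^4)$ in absolute value. Then an efficient learner reads $2k+4$ features and has expected regret $t_0\poly(d,1/\lambda)\log T$.
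\end{corollary}

If the design is stable over time, neither convexity nor a projection is needed. Let $\cC$ be any set of $\lambda$-regular matrices. Let $\cC_\Delta$ consist of the symmetric matrices with diagonal at most $1$ that are within entrywise distance $\Delta$ of $\cC$. A stream is \emph{$\Delta$-stationary} if all $\Sigma_b$ are within entrywise distance $\Delta$ of one matrix in $\cC$, which the learner does not know. Bounded i.i.d.\ features with second moment matrix in $\cC$ satisfy this with high probability for $t_0=O(\Delta^{-2}\log(dT))$.

\begin{corollary}\label{cor:stat}
Let $0<\Delta\le\lambda/(10d)$. An efficient $(k,s)$-solver for $\cC_{5\Delta}$ gives an efficient learner that reads $s+3$ features and has expected regret $t_0\poly(d,1/\Delta)\log T$ on all $\Delta$-stationary streams.
\end{corollary}

\section{Relative RIP Model}\label{sec:rip}

RIP itself does not fit the convex model. It allows singular blocks, and no efficient projection onto the set of RIP matrices is known. We now treat it, and a wide generalization of it, by a different choice of responses.

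\begin{definition}[Relative RIP]
Let $M\succ0$ and $\kappa\ge1$. A stream satisfies \emph{$(M,\kappa,K)$-RIP} if
\[
\norm w_M^2\le\norm w_{\Sigma_b}^2\le\kappa\norm w_M^2\qquad\text{for all $b$ and all $w$ with $\norm w_0\le K$.}
\]
\end{definition}

Ordinary RIP with constant $\epsilon$ in every block corresponds to $M=(1-\epsilon)^2I$ and $\kappa=(\frac{1+\epsilon}{1-\epsilon})^2$. (The block condition of \cite{kklp} also lets the overall scale of the features vary between blocks. Ours does not.) For i.i.d.\ centered Gaussian features with covariance $2M$, the inequalities hold with high probability for $\kappa=3$ and $t_0=O(K\log d+\log T)$, whatever the eigenvalues of $M$. The learner is given $M$ and $\kappa$.

\subsection{Algorithm}

The solver is now correct only for $M$, which may differ substantially from every $\Sigma_b$. We compensate by averaging $m=\lceil4\kappa\rceil$ responses. Let $K=ms+k$, and let $\lambda>0$ satisfy $\norm w_M^2\ge\lambda\norm w_2^2$ for all $K$-sparse $w$. Note that $\lambda\le M_{ii}\le(\Sigma_b)_{ii}\le1$.

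Run Algorithm~\ref{alg} with $\Lambda(w)=w$, $\Theta=[-G,G]^d$ and
\[
G=5\sqrt\kappa,\qquad H=\lambda^{-1/2},\qquad\gamma=\lambda/2,\qquad\rho=k_0/d .
\]
To respond to $\theta$, run the solver on $(M,\theta)$ to get $S$, and minimize $\ip\theta\xi+\frac12\norm\xi_M^2$ over $\xi\in\R^S$ with $\norm\xi_M\le1$. The set $E_b$ is a uniformly random subset of size $k_0$, and
\[
\hat\theta_b=\frac d{k_0}\big(\nabla f_b(w_b)-Mw_b\big)(E_b).
\]
The learner can compute this, because it knows its residuals and the features in $E_b$.

\subsection{Main Result}

\begin{theorem}\label{thm:rip}
Given an efficient $(k,s)$-solver for $M$ and $1\le k_0\le d$, this algorithm is efficient and reads at most $\lceil4\kappa\rceil s+k_0$ features per round. On every stream satisfying $(M,\kappa,K)$-RIP,
\[
\E[\Regret_T]=O\!\left(\frac{t_0\,\kappa\,k}{\lambda}\cdot\frac d{k_0}\cdot\log(dT)\right).
\]
\end{theorem}

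\begin{proof}
The next lemma, proved in the appendix, replaces the true design by $M$ and leaves a negative term to spare.

\begin{lemma}[Averaging]\label{lem:avg}
Assume $(M,\kappa,K)$-RIP. Let $\xi$ be a bounded random $s$-sparse vector with mean $v$, let $w$ be the average of $m$ independent copies, and let $p=\nabla f_b(v)-Mv$. For every $k$-sparse $u$,
\[
\E f_b(w)-f_b(u)\le\E\big[\ip p{\xi-u}+\tfrac12\norm\xi_M^2-\tfrac12\norm u_M^2\big]-\tfrac12\E\norm{w-u}_M^2 .
\]
\end{lemma}

The predictions of the best $u$ are an orthogonal projection of the label vector. Hence $\sum_b\norm u_{\Sigma_b}^2\le N$, and so $\norm u_M\le1$. Thus $u$ and all responses lie in $[-H,H]^d$.

By \eqref{eq:gain}, the minimum that defines a response equals $\min_{0\le a\le1}(a^2/2-a\sqrt{\Gamma(S)})$, which is nonincreasing in $\Gamma(S)$. Since $\Gamma(S)\ge\Gamma(\supp u)$,
\[
\ip{\theta_{b,j}}{\xi_{b,j}-u}+\tfrac12\norm{\xi_{b,j}}_M^2-\tfrac12\norm u_M^2\le0 .
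\]
We have $\norm{w_b}_M\le1$, so $\sqrt{f_b(w_b)}\le1+\sqrt\kappa$. By the Cauchy--Schwarz inequality each entry of $\nabla f_b(w_b)-Mw_b$ is at most $2(1+\sqrt\kappa)+1\le G$ in absolute value. This vector is affine in $w_b$, so the hypotheses of Lemma~\ref{lem:forecast} hold with $\theta_b=\nabla f_b(V_b)-MV_b$.

Lemma~\ref{lem:avg} and the last display now give
\begin{equation}\label{eq:ripblock}
\E[f_b(w_b)-f_b(u)\mid\F_b]\le\frac1J\sum_j\ip{\theta_b-\theta_{b,j}}{\Lambda(\xi_{b,j})-\Lambda(u)}-\tfrac12\E\big[\norm{w_b-u}_M^2\mid\F_b\big].
\end{equation}
As $w_b-u$ is $K$-sparse, Jensen's inequality shows that the subtracted term is at least $\gamma\norm{V_b-u}_2^2$. Apply Lemma~\ref{lem:forecast} with $r=k$.
\end{proof}

The factor $1/\lambda$ arises because single coordinates are poor directions to explore when features are nearly collinear. The solver can find better ones, in the form of a barycentric spanner \cite{ak} made of sparse vectors.

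\begin{theorem}\label{thm:free}
Suppose we are given both a $(k,s)$-solver and a $(K,s')$-solver for $M$. There is a learner that reads at most $\lceil4\kappa\rceil s+s'$ features per round and has expected regret $O(t_0\kappa^2d^3\log(dT))$ on every stream satisfying $(M,\kappa,s')$-RIP. Its running time and number of solver calls are polynomial in $d$, $T$, $\kappa$ and $\log(1/\det M)$.
\end{theorem}

\begin{lemma}\label{lem:tree}
Suppose the graph of the nonzero entries of $M^{-1}$ has a given tree decomposition of width $\tau$. Let $h=(\tau+1)(1+\lfloor\log_2d\rfloor)$. For every $k$ there is a $(k,kh)$-solver for $M$ that runs in time $\poly(d)$.
\end{lemma}

For these designs $O(\kappa kh^2)$ features therefore give logarithmic regret, with no condition on eigenvalues or on the norm of the comparator. A simple case is a random walk, $M_{ij}=\min(i,j)/d$, for which $\tau=1$. The unit vectors $e_d$ and $(e_d-e_{d-1})/\sqrt2$ have squared $M$-norms $1$ and $1/(2d)$, so the algorithm of \cite{kklp} would need to read $\Omega(d)$ features. For constant $\kappa$, Theorem~\ref{thm:rip} needs $O(k\log d)$.

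\section{From Online to Batch}\label{sec:converse}

\subsection{Main Result}

The converse applies to learners far more powerful than ours. They may choose features one at a time depending on the values seen, predict by any function of those values, and see all of $x_t$ after predicting. They may also be told the matrix $M$ in the statement.

\begin{theorem}\label{thm:converse}
Let $\cC$ be a set of $\lambda$-regular matrices and let $C,\delta>0$ be constants. Suppose an efficient learner reads at most $s\ge k$ features before each prediction. Suppose that, for all $t_0$ and $T$, its expected regret is at most $(dt_0/\lambda)^CT^{1-\delta}$ on every stream with $\Sigma_1=\dots=\Sigma_N=M\in\cC$. Then there is an efficient randomized $(k,s+k+1)$-solver for $\cC$.
\end{theorem}

Together with Theorem~\ref{thm:convex}, this gives the characterization.

\begin{corollary}[Equivalence]\label{cor:equiv}
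In the convex model, consider the following statements.
\begin{itemize}
\item[$(\mathrm B_s)$] There is an efficient randomized $(k,s)$-solver for $\K$.
\item[$(\mathrm S_s)$] An efficient learner reads $s$ features and has expected regret $\poly(d,t_0,1/\lambda)\,T^{1-\delta}$ for some constant $\delta>0$.
\item[$(\mathrm L_s)$] An efficient learner reads $s$ features and has expected regret $t_0\poly(d,1/\lambda)\log T$.
\end{itemize}
Then $(\mathrm B_s)\Rightarrow(\mathrm L_{s+3})$ and $(\mathrm L_s)\Rightarrow(\mathrm S_s)\Rightarrow(\mathrm B_{s+k+1})$.
\end{corollary}

Theorem~\ref{thm:converse} covers the other two models as well, since they also admit streams with a constant Gram matrix. A learner for $\Delta$-stationary streams gives a solver for $\cC_\Delta$. A learner for RIP relative to a $\lambda$-regular $M$ gives a solver for $M$.

Often a much weaker online guarantee suffices. For $\beta\in(0,1]$, define the \emph{$\beta$-regret} by replacing the comparator's loss $L^*$ in $\Regret_T$ with $(1-\beta)\sum_ty_t^2+\beta L^*$. Small $\beta$-regret means that the learner achieves a fraction $\beta$ of the comparator's improvement over predicting zero. Call a family of matrices \emph{closed under conditioning} if it contains all Schur complements of its members.

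\begin{corollary}\label{cor:weak}
Let $\beta>0$ be a constant and let $\cC$ be closed under conditioning. If the hypothesis of Theorem~\ref{thm:converse} holds for the $\beta$-regret, then $\cC$ has an efficient randomized $(k,O(\beta^{-1}s\log(2d/\lambda)))$-solver.
\end{corollary}

On such a family, a learner that captures one percent of the explainable variance can be converted, through Theorem~\ref{thm:rip}, into one with logarithmic regret. The cost is a logarithmic factor in the number of features.

\subsection{Sketch of Proof}

Given a batch instance, we run the learner on Gaussian features with covariance $M$, adding a few rows to each block to make its Gram matrix exactly $M$. On a Gaussian row, no use of the features in $S$ can explain more variance than $\Gamma(S)$. A learner with small regret must therefore read a set of nearly optimal gain.

\begin{lemma}\label{lem:sim}
If the hypothesis of Theorem~\ref{thm:converse} holds for the $\beta$-regret, then for every $\epsilon\in(0,1)$ there is a randomized $(1-\epsilon)\beta$-approximate $(k,s)$-solver for $\cC$ that runs in time $\poly(d,1/\lambda,1/\epsilon,1/\beta)$.
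\end{lemma}

The remaining error may be much larger than the optimal residual. We first remove the large coordinates of the least squares solution, which makes the error a small fraction of that residual. One greedy step then eliminates it.

\begin{lemma}\label{lem:exact}
Let $M$ be $\lambda$-regular and $\epsilon=\lambda^2/d^3$. Then $k+1$ calls to a $(1-\epsilon)$-approximate $(k,s)$-solver for $M$, and $\poly(d)$ further time, give a $(k,s+k+1)$-solver for $M$.
\end{lemma}

Theorem~\ref{thm:converse} follows from these two lemmas with $\beta=1$. Their full proofs are in the appendix.

\section{Conclusions and Future Work}

In the three models studied here, deciding whether OSLR is tractable is a question about batch computation. Adversarial labels and limited observations add no computational obstacle, and a few extra features make the regret logarithmic.

Several questions remain. Our algorithm makes a large polynomial number of solver calls, and we have not optimized the dependence on $t_0$, $d$ or $\lambda$. The converse takes time polynomial in $1/\lambda$, so it does not match Theorem~\ref{thm:free} on exponentially ill-conditioned designs. Finally, we do not know whether Corollary~\ref{cor:equiv} holds for convex sets that have no efficient projection. Section~\ref{sec:rip} shows that a projection is not always necessary.

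\appendix

\section{Proofs for Convex Model}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Let $h_b(a)=\ip{\theta_b-\bar\theta_b}{a}+\gamma\norm{a-V_b}_2^2$. Write $\Lambda(\xi_{b,j})-U$ as $(\Lambda(\xi_{b,j})-A_b)+(A_b-U)$ and add $\gamma\norm{A_b-V_b}_2^2\ge0$. The $b$-th summand is then at most
\begin{equation}\label{eq:split}
\frac1J\sum_j\ip{\theta_b-\theta_{b,j}}{\Lambda(\xi_{b,j})-A_b}+\big(h_b(A_b)-h_b(U)\big).
\end{equation}

\emph{First term.} The inner loop is projected gradient ascent \cite{zink} with step $\nu=G/(H\sqrt J)$ and gradients $q_j=\Lambda(\xi_{b,j})-A_b$. For every $\theta\in\Theta$,
\[
2\nu\ip{\theta-\theta_{b,j}}{q_j}\le\norm{\theta-\theta_{b,j}}_2^2-\norm{\theta-\theta_{b,j+1}}_2^2+\nu^2\norm{q_j}_2^2 .
\]
We check below that $A_b\in[-H,H]^n$, so $\norm{q_j}_2\le2H\sqrt n$. The diameter of $\Theta$ is at most $2G\sqrt n$. Summing over $j$ bounds the average of $\ip{\theta-\theta_{b,j}}{q_j}$ by $4nGH/\sqrt J=4GH/N$. This holds for all $\theta\in\Theta$ at once, so it applies to $\theta_b$ even though $\theta_b$ may depend on the responses. (If the projection only returns a point of $\Theta$ within distance $\epsilon$ of the exact one, the bound grows by at most $2H\sqrt{nJ}\,\epsilon$. Inverse-polynomial accuracy is therefore enough.)

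\emph{Second term.} Round each entry of $U$ towards zero to the grid $\mathcal A$, and call the result $U'$. The partial derivatives of $h_b$ on $[-H,H]^n$ are at most $2G+4\gamma H\le6G$ in absolute value. Hence $h_b(U')-h_b(U)\le6rGH/N$. Moreover, with $g_b=\nabla h_b(A_b)=\E[\hat g_b\mid\F_b]$,
\begin{equation}\label{eq:taylor}
h_b(A_b)-h_b(U')=\ip{g_b}{A_b-U'}-\gamma\norm{A_b-U'}_2^2 .
\end{equation}

Suppose each $\omega_i$ is a probability vector at the start of block $b$. Then $A_b\in[-H,H]^n$, so $|\hat g_b(i)|\le|\hat\theta_b(i)|+5G$. This gives
\[
|\eta\,\hat g_b(i)(A_b(i)-a)|\le\eta\cdot\frac{6G}\rho\cdot2H\le\frac13,\qquad \eta\,\E[\hat g_b(i)^2\mid\F_b]\le\eta\cdot\frac{36G^2}\rho=\gamma .
\]
The update thus keeps the weights positive. It also preserves their sum, because $A_b(i)$ is their mean. By induction each $\omega_i$ is always a probability vector.

In particular, the final weight of $U'(i)$ is at most $1$. Let $\pi_i$ be its initial weight. Taking logarithms and using $\log(1+x)\ge x-x^2$ for $|x|\le1/3$,
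\[
\sum_b\Big[\hat g_b(i)\big(A_b(i)-U'(i)\big)-\eta\,\hat g_b(i)^2\big(A_b(i)-U'(i)\big)^2\Big]\le\frac{\log(1/\pi_i)}\eta .
\]
Take expectations and sum over $i$. Since $A_b$ is $\F_b$-measurable, \eqref{eq:taylor} gives
\[
\E\sum_b\big(h_b(A_b)-h_b(U')\big)\le\frac1\eta\sum_i\log\frac1{\pi_i}\le\frac{1+r\log(4nN)}\eta .
\]
The expected sum of \eqref{eq:split} is therefore at most $4GH+6rGH+(1+r\log(4nN))/\eta$. The claim follows from $H\le G/\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
The matrices in question form a convex set $\K$, and projection onto it is a semidefinite program. By Lemma~\ref{lem:exact} and Theorem~\ref{thm:convex}, it suffices to give a $(1-\epsilon)$-approximate $(k,k)$-solver for $\epsilon=\lambda^2/d^3$. Das and Kempe \cite{dk} give an approximation scheme for banded matrices. We include a short argument for the form we need.

Let $M'$ be $M$ with the entries outside the band set to zero. Then $(1-\epsilon/4)M\preceq M'\preceq(1+\epsilon/4)M$. By \eqref{eq:gain}, a $(1-\epsilon/2)$-approximate set for $M'$ is $(1-\epsilon)$-approximate for $M$. Scale $c\neq0$ so that $\norm c_\infty=1$, which makes the optimal gain at least $1$.

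The $k$-sparse maximizer of $2\ip cw-\norm w_{M'}^2$ has entries of size at most $2\sqrt k/\lambda$, and the gradient vanishes on its support. Rounding its entries towards zero to multiples of $\sqrt{\epsilon/2}/k$ therefore loses at most $\epsilon/2$. The best $k$-sparse vector on this grid is found by dynamic programming over the coordinates. The state is the last $\ell$ entries and the number of nonzero entries so far, so there are polynomially many states.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
For the first $O(d^4\Delta^{-2}\log(dT/\lambda))$ blocks, predict zero and read two random features. Each of these blocks costs at most $t_0$. Let $\hat M$ be the average of the resulting unbiased estimates of $\Sigma_b$. By Hoeffding's inequality, with probability at least $1-\lambda^2/(d^2T)$ it is within entrywise distance $\Delta$ of the average of those $\Sigma_b$. It is then within $2\Delta$ of the unknown $M\in\cC$.

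Let $\K$ be the box of symmetric matrices with diagonal at most $1$ that are within $3\Delta$ of $\hat M$. If $\K$ is empty or $\hat M\not\succeq(\lambda-2d\Delta)I$, predict zero from then on. Otherwise every member of $\K$ is $(\lambda/2)$-regular, and we run the learner of Theorem~\ref{thm:convex} with $k_0=2$ on the remaining blocks.

When the estimate is accurate, the test is passed, $\K$ contains every $\Sigma_b$, and $\K\subseteq\cC_{5\Delta}$. The theorem then applies. In any case the vectors played have norm $O(\sqrt d/\lambda)$, so the total loss is $O(Td^2/\lambda^2)$ and the failure event contributes $O(1)$.
\end{proof}

\section{Proofs for Relative RIP Model}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Write $\Sigma=\Sigma_b$ and $\sigma_Q^2=\E\norm{\xi-v}_Q^2$. If $\xi'$ is an independent copy of $\xi$, then $\sigma_Q^2=\frac12\E\norm{\xi-\xi'}_Q^2$. As $\xi-\xi'$ is $K$-sparse, $\sigma_\Sigma^2\le\kappa\sigma_M^2$.

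Expand the quadratic $f_b$ around $v$, and use $\E\norm{w-u}_\Sigma^2=\norm{v-u}_\Sigma^2+\sigma_\Sigma^2/m$:
\begin{align*}
\E f_b(w)-f_b(u)&=\ip{\nabla f_b(v)}{v-u}+\frac{\sigma_\Sigma^2}m-\norm{v-u}_\Sigma^2\\
&=\ip{\nabla f_b(v)}{v-u}+\frac{2\sigma_\Sigma^2}m-\E\norm{w-u}_\Sigma^2 .
\end{align*}
Although $v$ may be dense, $w-u$ is $K$-sparse. Hence
\[
\E\norm{w-u}_\Sigma^2\ge\E\norm{w-u}_M^2\ge\tfrac12\norm{v-u}_M^2+\tfrac12\E\norm{w-u}_M^2 .
\]
Also $2\sigma_\Sigma^2/m\le\sigma_M^2/2$ by the choice of $m$. It remains to substitute the identity
\[
\sigma_M^2-\norm{v-u}_M^2=\E\norm\xi_M^2-\norm u_M^2-2\ip{Mv}{v-u}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We first construct an invertible matrix $Q$ whose columns $q_i$ are $s'$-sparse and have $\norm{q_i}_M\le1$, such that
\begin{equation}\label{eq:spanner}
\norm{Q^{-1}w}_\infty\le2\norm w_M\qquad\text{for all $K$-sparse $w$.}
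\end{equation}
Start from $Q=I$. For each $i$, call the $(K,s')$-solver with $c$ equal to the $i$-th row of $Q^{-1}$. By \eqref{eq:gain} this yields an $s'$-sparse $q$ with $\norm q_M\le1$ such that $\ip cq\ge|\ip cw|$ for all $K$-sparse $w$ with $\norm w_M\le1$. If $\ip cq>2$, replace $q_i$ by $q$ and begin a new pass. By Cramer's rule this more than doubles $|\det(M^{1/2}Q)|$. That quantity starts at $\sqrt{\det M}$ and is at most $1$ by Hadamard's inequality. So there are at most $\frac12\log_2(1/\det M)$ replacements, after which \eqref{eq:spanner} holds.

Now run Algorithm~\ref{alg} with $\Lambda(w)=Q^{-1}w$, $\Theta=[-G,G]^d$, $m=\lceil4\kappa\rceil$ and
\[
G=5\kappa,\qquad H=2,\qquad\gamma=1/(8d),\qquad\rho=1/d .
\]
The response to $\theta$ is the response of Section~\ref{sec:rip} to $Q^{-\top}\theta$. In each block pick $i$ uniformly from $[d]$, and set
\[
E_b=\supp(q_i),\qquad \hat\theta_b=d\,\ip{q_i}{\nabla f_b(w_b)-Mw_b}\,e_i .
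\]
Since $\norm{q_i}_{\Sigma_b}\le\sqrt\kappa$, the inner product is at most $2(1+\sqrt\kappa)\sqrt\kappa+1\le G$ in absolute value. If $v$ is the average response, then $\theta_b=Q^\top(\nabla f_b(v)-Mv)$.

The derivation of \eqref{eq:ripblock} is unchanged, because $\ip{\theta}{\Lambda(w)}=\ip{Q^{-\top}\theta}{w}$. By \eqref{eq:spanner}, $\Lambda$ sends $u$ and all responses into $[-2,2]^d$, and $\frac12\norm{w_b-u}_M^2\ge\gamma\norm{\Lambda(w_b)-\Lambda(u)}_2^2$. Jensen's inequality and Lemma~\ref{lem:forecast} with $r=d$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
The construction is that of the sparse preconditioner in \cite{kkmr}. Some bag of the decomposition, of size at most $\tau+1$, leaves components with at most half of the vertices when removed. Arrange its vertices in a path, recurse on the components, and hang the results below the path. This gives a rooted forest on $[d]$ with at most $h$ levels, in which every edge of the graph joins a vertex to one of its ancestors.

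Let $x\sim N(0,M)$ and $y=\ip x{M^{-1}c}$. Then $\Gamma(S)$ is the variance of the projection of $y$ onto the span of $\{x(i):i\in S\}$. Let $\zeta_i$ be $x(i)$ minus its conditional expectation given its proper ancestors, scaled to variance $1$. These ancestors separate the subtree of $i$ from the rest of the graph. By the Markov property, $\zeta_i$ is independent of all coordinates outside that subtree. If $j$ is outside the subtree, then $\zeta_j$ is a function of such coordinates. Hence the $\zeta_i$ are orthonormal.

If $S$ is closed under taking ancestors, then $\{x(i)\}_{i\in S}$ and $\{\zeta_i\}_{i\in S}$ have the same span, so $\Gamma(S)=\sum_{i\in S}\E[y\zeta_i]^2$. Dynamic programming on the forest maximizes this sum over closed sets of size at most $kh$. The closure of the best $k$-set is one of them.
\end{proof}

\section{Proofs for the Converse}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
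Given $M$ and $c\ne0$, scale $c$ so that $z=M^{-1}c$ has $\norm z_M=1$. Then all gains lie in $[0,1]$, and $\OPT\ge\lambda/d$ by \eqref{eq:greedy}. Let $\alpha=\epsilon\beta\lambda/(7d)$. Take an integer $n\ge36d/\alpha^2$, to be fixed below, and let $t_0=n+\lceil\alpha n\rceil\le(1+2\alpha)n$. Let $N$ be the least integer for which $T=Nt_0$ satisfies $(dt_0/\lambda)^CT^{1-\delta}\le\alpha T$.

\emph{The stream.} Each block begins with $n$ independent $N(0,M)$ rows. Let $P$ be $t_0M$ minus the sum of their outer products. If $P\succeq0$, complete the block with $d$ rows whose outer products sum to $P$, followed by zero rows. Otherwise complete it with zero rows. Every label is $y_t=\ip{x_t}z$. Call the stream \emph{good} if $P\succeq0$ in all blocks. Run the learner on the stream, enforcing its limits on time and features.

The largest singular value of an $n\times d$ standard Gaussian matrix exceeds $\sqrt n+\sqrt d+a$ with probability at most $e^{-a^2/2}$ \cite{ds}. We have $\sqrt{t_0}-\sqrt n-\sqrt d\ge\alpha\sqrt n/6$, so the stream is bad with probability at most $Ne^{-\alpha^2n/72}$. Since $N$ is polynomial in $n,d,1/\lambda,1/\alpha$, we can choose $n=\poly(d,1/\lambda,1/\alpha)$ to make this at most $\alpha^2/(32t_0^2)$.

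\emph{Upper bound on the loss.} On a good stream every block has Gram matrix $M$ and mean square label $1$, and the best $k$-sparse loss is $T(1-\OPT)$. The learner's expected loss on it is thus at most $T(1-\beta\OPT+\alpha)$. Let $\tilde y_t$ be $\hat y_t$ clipped to $[-\sqrt{t_0},\sqrt{t_0}]$. On a good stream $|y_t|\le\sqrt{t_0}$, so clipping does not increase the loss.

In a Gaussian round $\E(y_t-\tilde y_t)^4\le32t_0^2$. By the Cauchy--Schwarz inequality, bad streams contribute at most $\alpha$ to $\E(y_t-\tilde y_t)^2$. Averaging over the set $\mathcal G$ of the $nN$ Gaussian rounds,
\[
\frac1{nN}\sum_{t\in\mathcal G}\E(y_t-\tilde y_t)^2\le(1+2\alpha)(1-\beta\OPT+\alpha)+\alpha\le1-\beta\OPT+6\alpha .
\]

\emph{Lower bound on the loss.} Let $S_t$ be the set read before the prediction in round $t\in\mathcal G$. Condition on the earlier rounds and on the learner's random bits, all of which are independent of $x_t$. For each fixed $S$, the event $\{S_t=S\}$ is determined by $x_t(S)$, and on this event so is $\tilde y_t$. The residual $y_t-\E[y_t\mid x_t(S)]$ is independent of $x_t(S)$ and has variance $1-\Gamma(S)$. Summing over $S$ gives $\E(y_t-\tilde y_t)^2\ge1-\E\Gamma(S_t)$.

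Let $Z=\max_{t\in\mathcal G}\Gamma(S_t)$. The two bounds give $\E Z\ge\beta\OPT-6\alpha$. Since $Z\le1$, with probability at least $\alpha$ we have $Z\ge\beta\OPT-7\alpha\ge(1-\epsilon)\beta\OPT$. Repeat the simulation $\lceil2/\alpha\rceil$ times and return the set of largest gain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $z=M^{-1}c$. For $j=0,\dots,k$, let $L_j$ index the $j$ largest entries of $z$ in absolute value. Run the approximate solver on $(M,M(z-z(L_j)))$ to get $S_j$, and add to $L_j\cup S_j$ the index that increases the gain for $(M,c)$ most. Return the best of these $k+1$ sets.

Let $u$ be a $k$-sparse vector that minimizes $r=\norm{z-u}_M$. Since $\norm{z-u}_2\le r/\sqrt\lambda$, the set $\{i:|z(i)|>r/\sqrt\lambda\}$ lies in $\supp(u)$. It therefore equals $L_j$ for some $j\le k$. For this $j$ let $z'=z-z(L_j)$. Then $\norm{z'}_M\le\norm{z'}_1\le dr/\sqrt\lambda$, and the $k$-sparse vector $u-z(L_j)$ is at $M$-distance $r$ from $z'$. By \eqref{eq:gain},
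\[
\min_{w\in\R^{L_j\cup S_j}}\norm{z-w}_M^2\le\min_{w\in\R^{S_j}}\norm{z'-w}_M^2\le r^2+\epsilon\norm{z'}_M^2\le\Big(1+\frac\lambda d\Big)r^2 .
\]
By \eqref{eq:greedy}, the added index multiplies this squared distance by at most $1-\lambda/d$. The result is at most $r^2$, so the gain is at least $\OPT$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Lemma~\ref{lem:sim} gives a $(\beta/2)$-approximate $(k,s)$-solver. Start with $W=\emptyset$ and repeat the following step. Let $R=[d]\setminus W$ and form
\[
M'=M_R-M_{R,W}M_W^{-1}M_{W,R}\in\cC,\qquad c'=c_R-M_{R,W}M_W^{-1}c_W .
\]
Run the solver on $(M',c')$ and add its answer to $W$. If $|R|\le s$, simply add all of $R$ and stop.

The gain of $S\subseteq R$ for $(M',c')$ is $\Gamma(W\cup S)-\Gamma(W)$. Since $\Gamma$ is monotone, the best gain of a $k$-set in this instance is at least $\OPT-\Gamma(W)$. While that gap is positive, each step therefore multiplies it by at most $1-\beta/2$. After $\lceil(2/\beta)\log(d^3/\lambda^2)\rceil$ steps the set $W$ is $(1-\lambda^2/d^3)$-approximate. Lemma~\ref{lem:exact} completes the proof.
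\end{proof}

\end{document}
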